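# Sharp Limits of Non-smooth Pipeline Parallel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to minimize a convex $L$-Lipschitz function on $\mathbb R^d$ whose evaluation is split over a computation graph of depth $\Delta$. Let $R$ bound the distance to a minimizer, let $\varepsilon$ be the precision, and set $Q=(RL/\varepsilon)^2$. Colin, Dos Santos and Scaman placed this time between $Q+\Delta\sqrt Q$ and $Q+\Delta d^{1/4}\sqrt Q$, up to constants. Later parallel methods give $Q+\Delta(dQ)^{1/3}$, up to polylogarithmic factors on both terms. For every $\kappa>0$, we reach precision $\varepsilon$ in time
$$(1+\kappa)\,Q+C_\kappa\,\Delta\min\{Q,(dQ)^{1/3}\},$$
with no logarithmic factor and an optimal leading constant. We also raise the depth-dependent lower bound to $\Omega(\Delta\min\{Q,\sqrt{d/\log(d\Delta)}\})$, for all randomized procedures with direct access to every layer. The minimax time is therefore $(1+o(1))Q$ when $Q\log Q\ll d\ll Q^2/\Delta^3$, and $\Theta(\Delta Q)$ when $d\gtrsim Q^2\log(Q\Delta)$.

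## 1 Introduction

A pipeline of depth $\Delta$ can deliver one gradient per time step, but each gradient arrives about $2\Delta$ steps after it is requested. The subgradient method needs $Q=(RL/\varepsilon)^2$ gradients and waits for each one, so it takes time of order $\Delta Q$. Colin, Dos Santos and Scaman [1] showed that their algorithm PPRS reduces this to $O(Q+\Delta d^{1/4}\sqrt Q)$. They also proved a lower bound $\Omega(Q+\Delta\sqrt Q)$ for linear-span procedures.

This paper improves both bounds. On the algorithmic side, latency can be asymptotically free: over a wide range of depths, the total time is $(1+o(1))Q$. On the side of lower bounds, the factor $d^{1/4}$ cannot be removed, and in high dimension pipelining gains at most a constant. A polynomial gap remains between these two regimes, and we quantify it in Section 5.

**Related work.** PPRS builds on the randomized smoothing of Duchi, Bartlett and Wainwright [2]. Subsequent progress took place in Nemirovski's batch model [3], where the objective is a black box queried in parallel rounds.

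Bubeck et al. [4] proved that $\tilde O((dQ)^{1/3})$ rounds suffice. They also proved that $\tilde\Omega(\min\{Q,\sqrt d\})$ rounds of polynomially many queries are necessary. Carmon et al. [5] achieved the same upper bound with $\tilde O(Q+(dQ)^{1/3})$ queries in total, by combining reweighted gradients with ball acceleration [6]. Run on a pipeline, their method takes time $\tilde O(Q+\Delta(dQ)^{1/3})$, which is the best bound of this type that we know of. Its extensions to computational depth [7] and to $\ell_p$ geometries [8] also carry polylogarithmic factors. When $Q$ is much larger than $d$, cutting-plane methods need fewer gradients than any of these methods (see [4]).

The exponents of our upper bound are thus those of [4, 5]. Our contribution is to remove all logarithms and obtain the optimal leading constant, with a method that has no proximal subproblem, line search or bias reduction.

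Batch lower bounds do not apply directly to pipelines, where any single layer can be probed in one time step. Our depth lower bound starts from the construction of [3, 4] and adds a mechanism that makes such probes useless.

## 2 Pipeline parallel optimization setting

**Optimization problem.** As in [1], $G$ is a directed acyclic graph whose root carries the input $\theta\in\mathbb R^d$. Every other node $i$ is a computing unit that applies a local function $f_i$ to the outputs of its parents. The unique leaf outputs the objective $f_G(\theta)$. The depth $\Delta$ is the largest number of units on a directed path.

**Regularity assumptions.** The objective is convex and $L$-Lipschitz, and it has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. Each unit has a fixed choice $J_i$ of generalized Jacobian. As PPRS also requires, backpropagation returns $\nabla f_G(\theta)$ for almost every $\theta$. We take $\varepsilon\le RL$, so that $Q\ge1$.

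**Optimization procedure.** In one time step, every unit may perform both of the following operations.

1. **Forward pass:** compute $f_i(u)$ for one input $u$.
2. **Backward pass:** compute $J_i(u')^\top y$ for one pair $(u',y)$.

Queries and the final output may be any measurable functions of earlier answers and internal randomness. We thus drop the linear-span restriction of [1], which Gaussian perturbations already go beyond. Communication and all other arithmetic are free. If a unit can make only one pass per step, our upper bounds at most double.

Any $K$ prescribed gradients can be computed in time $K+2\Delta$. To see this, let $\ell$ be the length of the longest path from the root to a unit. That unit treats input $k$ forward at time $k+\ell-1$ and backward at time $k+2\Delta-\ell$.

We write $T^*$ for the smallest $T$ such that some procedure always stops by time $T$ and has expected error at most $\varepsilon$ on every instance on $G$.

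## 3 Non-smooth optimization problems

### 3.1 Lower bounds

We first determine the constant in the depth-independent term.

**Theorem 1 (Throughput).** *For every $\kappa>0$ there is $C_\kappa$ such that, on any graph, if $Q\ge C_\kappa$ and $d\ge C_\kappa Q\log Q$, then*
$$T^*\ge(1-\kappa)\left(\frac{RL}{\varepsilon}\right)^2 .$$

The hard function is the classical maximum of linear forms [9]. The additional point is that forward passes reveal too little to affect the constant.

**Theorem 2 (Latency).** *Let $G$ have depth $\Delta\ge2$, and let $k$ be an integer with $2\le k\le Q/4$ and $d\ge2^{15}k^2\log(8k\Delta)$. Then $T^*>(k-1)\Delta$. In particular,*
$$T^*=\Omega\left(\Delta\min\left\{\left(\frac{RL}{\varepsilon}\right)^2,\ \sqrt{\frac{d}{\log(d\Delta)}}\right\}\right)$$
*whenever the minimum exceeds a universal constant.*

The objective hides $k$ directions that must be discovered in order. We attach to each direction a chain of random keys along a longest path. A unit releases its key only when it is shown the previous one, and the last key unlocks the next direction. Each discovery then costs $\Delta$ steps. All layers except the last are continuously differentiable. Appendices A and B contain the proofs of Theorems 1 and 2.

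Taking $\Delta\asymp Q$ and $d\asymp Q^2\log Q$ gives $T^*=\Omega(\Delta Q)$. Hence no bound $O(Q+\Delta d^a\sqrt Q)$ holds with $a<1/4$, and the lower bound of [1] is not attainable in general.

### 3.2 Algorithm

Algorithm 1 averages a sequence $w_1,\dots,w_N$ with partial sums $S_s$. At the start of each round, it predicts how the sum will evolve and fills the pipeline with noisy points along that prediction.

> **Algorithm 1: Pipeline Reweighted Averaging**
>
> **Input:** steps $N$, round length $K$, step size $\eta$, factor $p>1$, noise scale $\Gamma$, threshold $B$.
>
> Draw independent $t_s\sim\mathrm{Unif}(s-1,s)$ and $Z_s\sim\mathcal N(0,I)$ for $1\le s\le N$. Set $m=0$, $v=0$, $S_0=0$.
>
> While $m<N$, perform one round:
>
> 1. For $s=m+1,\dots,\min\{m+K,N\}$, set $P_s=S_m+(t_s-m)v$. Use the pipeline to compute all the gradients $g_s=\nabla f_G\big((P_s+\Gamma Z_s)/t_s\big)$.
> 2. Set $H=0$. For the same indices $s$, in increasing order:
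>    - set $w_s=v-p\eta H$ and $S_s=S_{s-1}+w_s$;
>    - set $u_s=\big(S_{s-1}+(t_s-s+1)w_s-P_s\big)/\Gamma$;
>    - set $\hat g_s=\exp\big(\langle u_s,Z_s\rangle-\|u_s\|^2/2\big)\,g_s$ and $H\leftarrow H+\hat g_s$;
>    - if $\|H\|>B$, *interrupt* this loop and discard the unread gradients.
> 3. Set $v\leftarrow v-\eta H$, and let $m$ be the last index processed.
>
> **Output:** $S_N/N$.

**Theorem 3.** *Let $\kappa\in(0,1]$ and $M>1$. Set*
$$p=1+\kappa,\qquad N=\lceil p^3MQ\rceil,\qquad \eta=\frac{R}{L\sqrt{pMN}},\qquad \Gamma=\kappa R\sqrt{\frac{pMN}{d}},$$
$$K_0=\left(\frac{\kappa^4MN^2\log M}{2p^2d}\right)^{1/3},\qquad K=\max\{1,\lfloor K_0\rfloor\},\qquad B=\frac{pL\sqrt{2MK}}{\kappa}.$$
*Then Algorithm 1 has expected error at most $\varepsilon$, and its expected running time is at most*
$$(1+\kappa)^4M\left(\frac{RL}{\varepsilon}\right)^2+44\,\Delta\left(\frac{d}{\kappa^4\log M}\right)^{1/3}\left(\frac{RL}{\varepsilon}\right)^{2/3}+2\Delta+2 .$$

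For $M=1+\kappa$, the proof shows that the method uses on average at most $(1+\kappa)^5Q+2$ gradients, in $O(\kappa^{-5/3}(dQ)^{1/3})$ rounds. It therefore also improves the query and round bounds of [5] in the batch model.

**Averaging and reweighting.** Several ingredients come from earlier work. Querying at a running average is due to [10, 11], and sampling a random point within each step is used in [12]. A smoothing radius proportional to $1/t$ appears in [2]. The likelihood ratio in $\hat g_s$ is the ReSQue estimator of [5]. It corrects the prediction error without bias, and it multiplies the bound on the second moment by $e^{\|u_s\|^2}$.

**Controlling interruptions.** The threshold $B$ keeps $u_s$ small, so the difficulty is to show that it is rarely crossed. We use a slightly larger step within a round than between rounds. This adds the term $-\kappa\eta\|H\|^2/2$ to the regret of each round. Since the optimization error is nonnegative, few rounds can have a large $H$.

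The two step sizes resemble the Lookahead optimizer [13]. The closest analysis we know is [14], which also limits the movement of an auxiliary iterate and avoids bias reduction.

The guarantee can be converted to a fixed time budget.

**Theorem 4 (Main upper bound).** *For every $\kappa>0$ there is $C_\kappa$ such that, on any graph,*
$$T^*\le(1+\kappa)\left(\frac{RL}{\varepsilon}\right)^2+C_\kappa\,\Delta\min\left\{\left(\frac{RL}{\varepsilon}\right)^2,\ d^{1/3}\left(\frac{RL}{\varepsilon}\right)^{2/3}\right\}.\tag{1}$$
*Moreover, uniformly over $2\le M\le e^d$,*
$$T^*=O\Big(MQ+\Delta\,(dQ/\log M)^{1/3}\Big).\tag{2}$$

Theorems 3 and 4 are proved in Appendices C and D. Since $\min\{Q,(dQ)^{1/3}\}\le Q^{1/4}(dQ)^{1/4}=d^{1/4}\sqrt Q$, the bound (1) is never of larger order than that of PPRS.

**Corollary 5.** *Consider a sequence of problems with $Q\to\infty$, and fix $c>0$.*

1. *If $Q\log Q=o(d)$ and $d=o(Q^2/\Delta^3)$, then $T^*=(1+o(1))Q$.*
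2. *If $\Delta\ge2$ and $d\ge cQ^2\log(Q\Delta)$, then $T^*=\Theta(\Delta Q)$.*
3. *If $\Delta\ge Q^c$, then $T^*=o(\Delta Q)$ if and only if $d=o(Q^2\log\Delta)$.*

*Proof.* Part 1 combines Theorem 1 with (1). Part 2 combines (1) with Theorem 2, taking $k$ to be a small constant multiple of $Q$. In part 3, sufficiency is (2) with $M=\min\{\sqrt\Delta,e^d\}$. Necessity is part 2 along a subsequence, since $\log(Q\Delta)=O(\log\Delta)$. ∎

## 4 Finite sums and structured objectives

**Empirical risk minimization.** Suppose the objective is the average of $n$ convex $L$-Lipschitz losses, each computed by $G$. The bound given in [1] is $O(nQ+\Delta d^{1/4}\sqrt Q)$. Attach an independent uniform example to each index $s$, and let $g_s$ be the gradient of its loss. Both conclusions of Lemma 7 below still hold, and the rest of Appendix C concerns only the average loss. Theorem 3 is therefore unchanged, with no dependence on $n$.

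**Effective dimension.** Let $\mathcal S$ be the set of all subgradients of $f_G$. Appendix C uses the dimension only through the inequality
$$\mathbb E\sup_{g\in\mathcal S}\langle g,Z\rangle\le L\sqrt d,\qquad Z\sim\mathcal N(0,I).\tag{3}$$
In Theorem 3, $d$ may thus be replaced by any known positive number for which (3) holds. For a maximum of $n\ge2$ affine $L$-Lipschitz functions, $2\log n$ is such a number. The expected time is then $O(Q+\Delta(Q\log n)^{1/3})$ in every dimension.

The benefit of small subgradient sets for smoothing was identified by Diakonikolas and Guzmán [15]. For polynomially many affine pieces, they obtain $\tilde O(\sqrt Q)$ rounds.

## 5 Conclusion

We have determined the minimax time of non-smooth pipeline optimization up to a factor $1+o(1)$ in one regime, and up to a constant in another. We have not determined it everywhere. For $Q\log Q\lesssim d\lesssim Q^2$, our bounds differ by a factor of at most $O\big((Q^2/d)^{1/6}\sqrt{\log(d\Delta)}\big)$, which reflects the gap between the batch bounds of [4]. We make no optimality claim for $d\ll Q$.

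# Supplementary material

In both lower bounds we rescale to $R=L=1$, so that $\varepsilon=Q^{-1/2}$. We number the units of a longest path $1,\dots,\Delta$. Each of them reads only its predecessor on the path, and all other units output zero. The instances are random, so by averaging it suffices to treat deterministic procedures.

## A Proof of Theorem 1

Fix $\kappa\in(0,1/5)$, and let $Q\to\infty$ and $d/(Q\log Q)\to\infty$. Set
$$k=\lfloor(1-5\kappa)Q\rfloor,\qquad T=\lfloor(1-\kappa)k\rfloor,\qquad c=(1-\kappa)/\sqrt k .$$
We show that eventually $T^*>T$. Since $\kappa$ is arbitrary, this proves the theorem.

**The instance.** Draw $a_1,\dots,a_k$ independently from $\mathcal N(0,I/d)$, and let
$$f(x)=\max\{-c,\ \|x\|-2,\ \langle a_1,x\rangle,\dots,\langle a_k,x\rangle\}.$$
Unit 1 computes $f/(1+\kappa)$ and differentiates the first active piece. The later units copy their input.

The singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+r$ of $\sqrt d$ with probability at least $1-2e^{-r^2/2}$ [16]. So, with probability $1-o(1)$, those of the matrix $A$ with rows $a_j$ lie in $[1-\kappa,1+\kappa]$. On this event $f$ is $(1+\kappa)$-Lipschitz. Also, $Ax=-c\mathbf 1$ has a solution of norm at most 1, at which $f$ attains its minimum $-c$.

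**Runs with prescribed pieces.** We may assume that unit 1 makes exactly $T$ passes of each kind. For each sequence $\sigma$ of $2T$ pieces, consider the run in which each pass is answered from its prescribed piece, whether or not that piece is active. We assign the gradient 0 to the norm at the origin. There are at most $(k+2)^{2k}$ sequences, and the true run is one of these runs.

Fix $\sigma$, and let $x_\sigma$ be the output of its run. Let $U$ be the set of indices $j$ that $\sigma$ never prescribes for a backward pass. Then $|U|\ge k-T\ge\kappa k$.

Condition on $(a_j)_{j\notin U}$. The run sees the Gaussian vector $a_U=(a_j)_{j\in U}$ only through at most $T$ adaptive scalar linear measurements. Append the measurements $\langle a_j,x_\sigma\rangle$ for $j\in U$, which gives at most $2k$ in total.

Orthonormalize the measurement directions in order. Each new coordinate of $a_U$ is $\mathcal N(0,1/d)$ conditionally on the earlier ones. The squared norm of the projection of $a_U$ on their span is thus at most $Y/d$, with $Y\sim\chi^2_{2k}$. The appended directions are mutually orthogonal, so
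$$\sum_{j\in U}\langle a_j,x_\sigma\rangle^2\le\|x_\sigma\|^2\,Y/d .$$

**Conclusion.** Since $\mathbb E e^{Y/4}=2^k$, we have $\mathbb P(Y>16k\log(k+2))\le2^k(k+2)^{-4k}$. Take a union bound over $\sigma$. With probability $1-o(1)$, the true output $x$ either has $\|x\|>2$, or satisfies
$$\langle a_j,x\rangle^2\le\frac{64\log(k+2)}{\kappa d}=o(1/k)$$
for some $j$. In both cases $f(x)\ge-o(k^{-1/2})$.

Conditionally on the singular value event, the expected error is therefore at least $\frac{1-\kappa-o(1)}{(1+\kappa)\sqrt k}$. This eventually exceeds $Q^{-1/2}$, because $\frac{1-\kappa}{1+\kappa}\ge1-2\kappa>\sqrt{1-5\kappa}$. ∎

## B Proof of Theorem 2

Set
$$\delta=\tfrac14k^{-3/2},\qquad\beta=2k^{-1/2},\qquad\tau=\frac1{64k},\qquad b=\lceil\log_2(32k^2\Delta^2)\rceil .$$
Note that $\tau\beta=\delta/8$.

**The objective.** Draw a uniformly random orthonormal family $v_1,\dots,v_k$. For $0\le i\le k$, define
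$$W_i(x)=\max\big\{\langle a,x\rangle+\delta(1-\|a\|^2)\ :\ \|a\|\le1,\ |\langle a,v_j\rangle|\le\tau\text{ for }j\le i\big\}.$$
Each $W_i$ is nonnegative, convex and 1-Lipschitz. By strong concavity in $a$, the maximizer is unique and continuous in $x$, so $W_i$ is $C^1$. The function $W=W_k$ is a variant of the wall of [4].

With $h_j(x)=\langle v_j,x\rangle-j\delta$, let
$$f=\max\{-k^{-1/2},\ W-\beta,\ h_1,\dots,h_k\}.$$
This function is convex and 1-Lipschitz. The unit vector $x^*=-k^{-1/2}\sum_jv_j$ satisfies $W(x^*)\le\tau\sqrt k+\delta\le k^{-1/2}$. Hence $f(x^*)=-k^{-1/2}=\min f$.

**The layers.** Draw independent uniform keys $\omega_{\ell,j}\in\{-1,1\}^b$ for $1\le\ell<\Delta$ and $1\le j\le k$. Fix a $C^1$ function $\phi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $s=(s_1,\dots,s_k)\in(\mathbb R^b)^k$, define
$$\chi_j(x)=\phi\Big(\tfrac8\delta\big(|\langle v_j,x\rangle|-\tau W(x)\big)\Big),\qquad\psi_{\ell,j}(s)=\phi\big(2-2\|s_j-\omega_{\ell,j}\|^2\big).$$
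Both are $C^1$, since $\chi_j$ vanishes near the hyperplane $\langle v_j,x\rangle=0$. The local functions are
$$f_1(x)=\big(x,(\chi_j(x)\,\omega_{1,j})_j\big),\qquad f_\ell(x,s)=\big(x,(\psi_{\ell-1,j}(s)\,\omega_{\ell,j})_j\big)\quad(1<\ell<\Delta),$$
$$f_\Delta(x,s)=\max\{-k^{-1/2},\ W(x)-\beta,\ h_1(x),\ \tilde h_2(x,s),\dots,\tilde h_k(x,s)\},$$
where
$$\tilde h_j(x,s)=h_j(x)-\beta\,\big(1-\psi_{\Delta-1,j-1}(s)\big)\big(1-\psi_{\Delta-1,j}(s)\big).$$
The last unit differentiates its first active piece.

**The composition equals $f$.** Since $\tilde h_j\le h_j$, we have $f_G\le f$. It remains to treat points where $f(x)=h_j(x)$ for some $j\ge2$.

Put $\mu=\max\{|\langle v_{j-1},x\rangle|,|\langle v_j,x\rangle|\}$. From $h_j(x)\ge h_{j-1}(x)$ we get $\mu\ge\delta/2$. From $h_j(x)\ge W(x)-\beta$ we get $W(x)\le\mu+\beta$. Therefore
$$\mu-\tau W(x)\ge(1-\tau)\delta/2-\delta/8\ge\delta/4 .$$
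So $\chi_{j-1}(x)=1$ or $\chi_j(x)=1$. The corresponding block carries the exact key through every unit, and the penalty in $\tilde h_j$ vanishes. Thus $f_G=f$.

Backpropagation returns the gradient of a $C^1$ minorant of $f$ that touches $f$ at $x$. As $f$ is convex, this is a subgradient at every $x$.

**Generic queries.** Rank the secrets $1,2,\dots$ in the order
$$v_1,\ \omega_{1,1},\dots,\omega_{\Delta-1,1},\ v_2,\ \omega_{1,2},\dots$$
so that $v_j$ has rank $(j-1)\Delta+1$. At time $t$, a secret is *old* if its rank is less than $t$, and *fresh* otherwise. Let $v_1,\dots,v_i$ be the old directions, and let $z$ be the component of $x$ orthogonal to them. A query to unit $\ell$ at time $t$ is *generic* if:

- (a) $z=0$, or $|\langle v_j,z\rangle|<\tau\|z\|$ for all $j>i$;
- (b) when $\ell\ge2$, $\|s_j-\omega_{\ell-1,j}\|\ge1$ for every fresh key $\omega_{\ell-1,j}$.

The *truncated layers* at time $t$ are obtained by four changes:

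- replace $W$ by $W_i$;
- replace $\chi_j$ by zero for $j>i$;
- replace $\psi_{\ell,j}$ by zero when $\omega_{\ell,j}$ is fresh;
- delete $\tilde h_j$ when $v_j$ has rank greater than $t$.

A truncated layer outputs a key only if the preceding secret is old. Hence the truncated layers depend only on secrets of rank at most $t$.

*Claim: near a generic query, the true and truncated layers coincide, and they have the same active pieces.*

By uniqueness and rotational symmetry, the maximizer $a$ defining $W_i(x)$ lies in the span of $v_1,\dots,v_i,z$. By (a), it satisfies $|\langle a,v_j\rangle|<\tau$ for all $j>i$. These strict inequalities persist near $x$, so $W=W_i$ there.

If $z\ne0$, the vector $z/\|z\|$ is feasible for $W$. So $W(x)\ge\|z\|$ in all cases, and
$$|\langle v_j,x\rangle|\le\tau W(x)\qquad\text{for }j>i.\tag{4}$$
Thus $\chi_j$ vanishes near $x$ for $j>i$. By (b), $\psi_{\ell-1,j}$ vanishes near $s$ whenever its key is fresh.

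Finally, suppose that $\ell=\Delta$ and that $v_j$ has rank greater than $t$. Both keys in $\tilde h_j$ are then fresh. By (4), $\tilde h_j=h_j-\beta<W-\beta$ near the query, so this piece is inactive. The claim follows.

**Coupling.** Run the procedure for $T=(k-1)\Delta$ steps against the truncated layers. Treat its output as a query to unit 1 at time $T+1$. In this run, the queries at time $t$ depend only on old secrets.

Given the old secrets, each fresh direction is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the standard spherical cap bound, it violates (a) with probability at most $2e^{-d\tau^2/4}$. Each fresh key violates (b) with probability at most $2^{-b}$, because an open unit ball contains at most one point of $\{-1,1\}^b$.

There are at most $2k\Delta^2$ queries along the path. The probability that one of them is not generic is at most
$$2k^2\Delta^2\big(2e^{-d\tau^2/4}+2^{-b}\big)\le\tfrac1{16}+\tfrac1{16}.$$
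Outside this event, the claim and an induction on $t$ show that the true run equals the truncated run.

The direction $v_k$ is still fresh at time $T+1$, so the output $x$ satisfies (4) with $j=k$. If $W(x)\ge\beta$, then $f(x)\ge0$. Otherwise,
$$f(x)\ge h_k(x)\ge-\tau\beta-k\delta\ge-\tfrac9{32}k^{-1/2}.$$
The expected error is therefore at least $\frac78\cdot\frac{23}{32}k^{-1/2}>\frac12k^{-1/2}\ge\varepsilon$. ∎

## C Proof of Theorem 3

Write $f=f_G$ and $f^*=f(\theta^*)$. Let $S(t)$ be the piecewise linear interpolation of $S_0,\dots,S_N$. For a standard Gaussian $Z$ independent of the run, define
$$y(t)=\frac{S(t)+\Gamma Z}{t},\qquad\bar g_s=\int_{s-1}^s\mathbb E_Z\nabla f(y(t))\,dt .$$

**Lemma 6 (Averaging).** *For every sequence $w_1,\dots,w_N$,*
$$N\big(f(S_N/N)-f^*\big)\le L\Gamma\sqrt d+\sum_{s=1}^N\langle\bar g_s,w_s-\theta^*\rangle .$$

*Proof.* By the theorems of Rademacher and Fubini, for almost every $Z$ the function $f$ is differentiable at $y(t)$ for almost every $t$. Fix such a $Z$.

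The function $\Phi(t)=t\,(f(y(t))-f^*)$ is locally Lipschitz on $(0,N]$. On $(s-1,s)$ we have $t\,y'(t)=w_s-y(t)$. So, for almost every $t$, convexity gives
$$\Phi'(t)=f(y)-f^*+\langle\nabla f(y),w_s-y\rangle\le\langle\nabla f(y),w_s-\theta^*\rangle .$$
Convexity also gives $\Phi(t)\le\sup_{g\in\mathcal S}\langle g,S(t)+\Gamma Z-t\theta^*\rangle$. Hence
$$\limsup_{t\to0}\Phi(t)\le\Gamma\sup_{g\in\mathcal S}\langle g,Z\rangle .$$
Integrate over $t$, average over $Z$, and apply (3). To conclude, Jensen's inequality gives $f(S_N/N)\le\mathbb E_Zf(y(N))$. ∎

Let $\mathcal F_s$ be generated by $(t_i,Z_i)_{i\le s}$. Discarded gradients are never read. By induction, the vector $w_s$ and the starting state $(m,v,S_m)$ of the round that processes $s$ are $\mathcal F_{s-1}$-measurable. So is $\bar g_s$.

**Lemma 7 (Reweighting).** *We have $\mathbb E[\hat g_s\mid\mathcal F_{s-1}]=\bar g_s$ and $\mathbb E[\|\hat g_s\|^2\mid\mathcal F_{s-1}]\le ML^2$.*

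*Proof.* In a round starting at $m$, we have $w_{m+1}=v$. Every later $w_i$ of the round is formed while $\|H\|\le B$, so $\|w_i-v\|\le p\eta B$. Since
$$\Gamma u_s=S(t_s)-P_s=\int_m^{t_s}(w_{\lceil t\rceil}-v)\,dt,$$
we get $\|u_s\|\le(K-1)p\eta B/\Gamma$. If $K=1$, then $u_s=0$. Otherwise $K\le K_0$, and
$$\|u_s\|^2\le\frac{K^2p^2\eta^2B^2}{\Gamma^2}=\frac{2p^2dK^3}{\kappa^4MN^2}\le\log M .$$

Given $\mathcal F_{s-1}$ and $t_s$, the vectors $u_s$ and $P_s$ are fixed and $Z_s$ is standard Gaussian. For bounded measurable $\varphi$,
$$\mathbb E\big[e^{\langle u,Z\rangle-\|u\|^2/2}\varphi(Z)\big]=\mathbb E\varphi(Z+u),\qquad\mathbb E\,e^{2\langle u,Z\rangle-\|u\|^2}=e^{\|u\|^2}.$$
By the first identity, the conditional mean of $\hat g_s$ is $\mathbb E_Z\nabla f(y(t_s))$. Averaging over $t_s$ gives $\bar g_s$. The second identity and $\|g_s\|\le L$ give the moment bound. ∎

**Lemma 8 (Regret).** *Let $H_r$ be the final value of $H$ in round $r$. Then*
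$$\sum_{s=1}^N\langle\hat g_s,w_s-\theta^*\rangle\le\frac{R^2}{2\eta}+\frac{p\eta}2\sum_{s=1}^N\|\hat g_s\|^2-\frac{\kappa\eta}2\sum_r\|H_r\|^2 .$$

*Proof.* Consider a round that moves $v$ to $v^+=v-\eta H_r$. Summing over its indices,
$$\sum_s\langle\hat g_s,w_s-v\rangle=-p\eta\sum_{i<s}\langle\hat g_s,\hat g_i\rangle=\frac{p\eta}2\Big(\sum_s\|\hat g_s\|^2-\|H_r\|^2\Big),$$
$$\sum_s\langle\hat g_s,v-\theta^*\rangle=\frac{\|v-\theta^*\|^2-\|v^+-\theta^*\|^2}{2\eta}+\frac\eta2\|H_r\|^2 .$$
Add these identities, use $p-1=\kappa$, and telescope over the rounds. ∎

**Error.** By Lemma 7, all $\hat g_s$ and $w_s$ are square integrable, and $\mathbb E\langle\hat g_s-\bar g_s,w_s-\theta^*\rangle=0$. The three lemmas then give
$$N\,\mathbb E\big[f(S_N/N)-f^*\big]+\frac{\kappa\eta}2\,\mathbb E\sum_r\|H_r\|^2\le L\Gamma\sqrt d+\frac{R^2}{2\eta}+\frac{p\eta ML^2N}2=pRL\sqrt{pMN}.\tag{5}$$
Both terms on the left are nonnegative. Keeping only the first, the expected error is at most $RL\sqrt{p^3M/N}\le\varepsilon$.

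**Time.** Keeping only the second term of (5) gives $\mathbb E\sum_r\|H_r\|^2\le2p^2ML^2N/\kappa$. Each interrupted round has $\|H_r\|>B$. The number $I$ of interrupted rounds therefore satisfies
$$\mathbb E I\le\frac{2p^2ML^2N}{\kappa B^2}=\frac{\kappa N}K.\tag{6}$$
Every uninterrupted round, except possibly the last, processes $K$ indices. So there are at most $N/K+1+I$ rounds, and at most $N+KI$ gradients are requested. The expected time is at most $pN+2\Delta(pN/K+1)$.

We have $pN\le p^4MQ+2$. Since $K\ge K_0/2$, $N\le2p^3MQ$ and $p\le2$,
$$\frac NK\le2\left(\frac{4p^5dQ}{\kappa^4\log M}\right)^{1/3}\le11\left(\frac{dQ}{\kappa^4\log M}\right)^{1/3}.\tag{7}$$
Substituting these two estimates proves the theorem. ∎

## D Proof of Theorem 4

**Proof of (2).** Let $\varepsilon_j=2^j\varepsilon/3$. For each $j\ge1$ with $\varepsilon_j<RL$, run $j$ independent copies of Algorithm 1 with $\kappa=1$ and precision $\varepsilon_j/8$. Abort a copy when it exceeds eight times its bound on the expected time. By two applications of Markov's inequality, each copy returns an $\varepsilon_j$-optimal point with probability at least $3/4$.

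Evaluate $f_G$ at the origin and at all returned points, in time $\Delta$ each, and output the best. The origin has error at most $RL$. So for every $j\ge1$, the final error exceeds $\varepsilon_j$ with probability at most $4^{-j}$. Its expectation is at most
$$\varepsilon_1+\sum_{j\ge1}(\varepsilon_{j+1}-\varepsilon_j)4^{-j}=\varepsilon .$$
A copy at level $j$ costs $O\big(4^{-j}MQ+4^{-j/3}\Delta(dQ/\log M)^{1/3}\big)$. The additive $O(\Delta)$ terms are absorbed here, because $\varepsilon_j<RL$ and $\log M\le d$. Since $\sum_jj4^{-j/3}$ is finite, (2) follows.

**Proof of (1).** The error analysis of Appendix C also holds with $K=1$, since then $u_s=0$. With $\kappa=1$ and $M=2$, this gives $T^*\le N(1+2\Delta)=O(\Delta Q)$. It remains to prove (1) with $(dQ)^{1/3}$ in place of the minimum.

Fix $\kappa\in(0,1]$ and run Algorithm 1 with $M=1+\kappa$. Abort as soon as more than $\sqrt\kappa\,N/K$ rounds have been interrupted. By (6), this happens with probability at most $\sqrt\kappa$.

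After an abort, run the procedure for (2) with fresh randomness, $M=2$ and precision $\kappa^{-1/4}\varepsilon$. If that precision exceeds $RL$, output the origin instead. Errors are nonnegative, so the overall expected error is at most $(1+\kappa^{1/4})\varepsilon$.

The first stage always requests at most $(1+\sqrt\kappa)N$ gradients, in at most $2N/K+2$ rounds. The second stage takes time $O(\sqrt\kappa\,Q+\Delta(dQ)^{1/3})$. By (7), the total time never exceeds
$$\big(1+O(\sqrt\kappa)\big)Q+O\big(\kappa^{-5/3}\Delta(dQ)^{1/3}\big).$$
Replacing $\varepsilon$ by $\varepsilon/(1+\kappa^{1/4})$ restores the required precision and makes the leading factor $1+O(\kappa^{1/4})$. Since $\kappa$ can be taken arbitrarily small, (1) follows. ∎
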